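\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp lower bounds for stationary Gaussian extrema\\ from the dimension of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below, on all Borel subsets of the positive half-line, the large
deviation probabilities of the maximum of a stationary standard Gaussian
sequence. The bound depends only on how much mass the spectral measure $\mu$ can
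give to a set of each Hausdorff dimension, and for every such profile we
construct a sequence that attains it. In particular, the logarithmic estimates
known for independent samples remain valid whenever $\mu(E)\le\dimH E$ for all
Borel sets $E$. This condition cannot be relaxed to $\mu(E)\le D(\dimH E)$ for
any distribution function $D$ on $[0,1]$ that exceeds the identity somewhere.
\end{abstract}

\section{Main result}

Let $(X_k)_{k\in\mathbb Z}$ be a stationary Gaussian sequence with mean zero and
variance one, and write $X_{(n)}=\max_{1\le k\le n}X_k$. Its spectral measure is
the symmetric probability measure $\mu$ on $\TT=\mathbb R/\mathbb Z$ with
\[
r(k):=\EE[X_0X_k]=\int_\TT\cos(2\pi k\xi)\,\mu(d\xi).
\]
Put
\[
a_n=\sqrt{2\log n},\qquad
b_n=a_n-\frac{\log(\sqrt{2\pi}\,a_n)}{a_n},\qquad
Z_n=\frac{X_{(n)}-b_n}{a_n/2}.
\]
For independent variables, that is, when $\mu$ is Lebesgue measure, Zapata
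\cite{zapata} proved that every Borel set $A\subset[0,\infty)$ satisfies
\begin{equation}\label{eq:iid}
\lim_{n\to\infty}\frac1{\log n}\log\PP(Z_n\in A)=-\essinf_{x\in A}I(x),
\qquad I(x)=x+\frac{x^2}4 .
\end{equation}

Extensions of the independent theory to stationary sequences usually assume that
correlations decay. Berman \cite{berman} obtained the Gumbel limit when
$r(k)\log k\to0$, and Pickands \cite{pickands} showed that $X_{(n)}/a_n\to1$ as
soon as $r(k)\to0$. Limit laws under slow decay were found by Mittal and
Ylvisaker \cite{mittal}, and recently in greater generality by Li and Muirhead
\cite{li}. When $\mu$ is singular, however, the correlations may return
arbitrarily close to $1$ infinitely often.

This note asks how singular $\mu$ can be before \eqref{eq:iid} breaks down, and
by how much it can then fail. We measure singularity by Hausdorff dimension. Call
$D\colon[0,1]\to[0,1]$ a \emph{profile} if it is nondecreasing and
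right-continuous with $D(1)=1$. We say that $(X_k)$ is \emph{of class $D$} if
$\mu=\mu'+\mu''$ for symmetric nonnegative measures such that the Fourier
coefficients of $\mu'$ tend to zero and
\begin{equation}\label{eq:class}
\mu''(E)\le D(\dimH E)\qquad\text{for all Borel sets }E\subset\TT .
\end{equation}
Either part may vanish. Let $\widehat D$ be the least concave majorant of $D$ on
$[0,1]$, let $g=\widehat D'$, and define
\begin{gather*}
\gamma_D=\int_0^1\sqrt{g(s)}\,ds,\qquad
\Psi_D(\lambda)=1+\lambda^2-\int_0^1\bigl(1-\lambda\sqrt{g(s)}\bigr)_+^2\,ds,\\
J_D(u)=\sup_{\lambda\ge0}\bigl\{2\lambda u-\Psi_D(\lambda)\bigr\},\qquad
I_D(x)=J_D\Bigl(1+\frac x2\Bigr).
\end{gather*}
Essential infima are taken with respect to Lebesgue measure.

\begin{theorem}\label{thm:main}
Let $D$ be a profile.
\begin{enumerate}
\item[(i)] For every sequence of class $D$ and every Borel set
$A\subset[0,\infty)$,
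\[
-\essinf_AI_D\le\liminf_{n\to\infty}\frac{\log\PP(Z_n\in A)}{\log n}
\le\limsup_{n\to\infty}\frac{\log\PP(Z_n\in A)}{\log n}\le-\essinf_AI .
\]
Almost surely, all limit points of $X_{(n)}/a_n$ lie in $[\gamma_D,1]$.
\item[(ii)] There is a stationary standard Gaussian sequence with
\[
\sup\{\mu(E)\colon\dimH E\le s\}=D(s)\qquad(0\le s\le1)
\]
for which $X_{(n)}/a_n\to\gamma_D$ almost surely and, for every Borel set
$A\subset[0,\infty)$,
\[
\lim_{n\to\infty}\frac1{\log n}\log\PP(Z_n\in A)=-\essinf_AI_D .
\]
\item[(iii)] The estimate \eqref{eq:iid} holds for all sequences of class $D$ and
all Borel sets $A\subset[0,\infty)$ if and only if $D(s)\le s$ for all
$s\in[0,1]$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:iid} holds, and $X_{(n)}/a_n\to1$ almost surely, under the
condition
\begin{equation}\label{eq:criterion}
\mu(E)\le\dimH E\qquad\text{for all Borel sets }E\subset\TT .
\end{equation}
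It is enough to check this after removing a part of $\mu$ whose Fourier
coefficients tend to zero, so the case $r(k)\to0$ is included. The condition also
admits purely singular spectra with $\limsup_kr(k)=1$; see
Remark~\ref{rem:last}. Part (iii) concerns the class as a whole. We do not claim
that its condition is necessary for an individual sequence.

Two cases illustrate the bound. If $\mu$ vanishes on all sets of dimension less
than $\alpha$, the worst possible behavior is given by $\gamma_D=\sqrt\alpha$ and
$I_D=I+1-\alpha$. Suppose instead that only a part of $\mu$, of mass $\rho$, is
known to vanish on such sets, and that the rest has a density. Then nothing is
lost as long as $\rho\le\alpha$. For $\rho>\alpha$ the worst possible constant is
$\gamma_D=\sqrt{\rho\alpha}+\sqrt{(1-\rho)(1-\alpha)}$.

Behind Theorem~\ref{thm:main} is a comparison that holds for each $n$. Divide
$\TT$ into the $n$ arcs $[i/n,(i+1)/n)$, let $m_1\ge\dots\ge m_n$ be their
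$\mu$-masses in decreasing order, and put $m_{n+1}=0$. The numbers
$v_j=j(m_j-m_{j+1})$ are nonnegative and sum to one. With $\zeta$ standard normal,
set
\begin{equation}\label{eq:brw}
G_n(t)=\PP(\sqrt{v_n}\,\zeta\le t),\qquad
G_j(t)=\EE\Bigl[G_{j+1}(t-\sqrt{v_j}\,\zeta)^{(j+1)/j}\Bigr]\quad(1\le j<n).
\end{equation}
This is the recursion for the maximum of a branching random walk with $j$
particles and step variance $v_j$ in generation $j$. Fractional offspring numbers
are read as powers of distribution functions.

\begin{theorem}\label{thm:finite}
For every stationary standard Gaussian sequence, every $n\ge1$ and every
$t\in\mathbb R$,
\[
\PP(X_{(n)}\le t)\le G_1(t)^{1/8}.
\]
If the sequence has period $n$, then $\PP(X_{(n)}\le t)\le G_1(t)$. The latter is
an equality for
\begin{equation}\label{eq:hier}
X_k=\sum_{j\in\mathcal C}\sqrt{v_j}\;\zeta_{j,\,k\bmod j},
\end{equation}
where $\mathcal C$ is a set of divisors of $n$ totally ordered by divisibility,
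the $v_j\ge0$ sum to one, and the $\zeta_{j,i}$ are independent standard normals.
\end{theorem}

In particular, no rearrangement of the spectral masses of \eqref{eq:hier} among
the frequencies $i/n$ can decrease $\PP(X_{(n)}>t)$ at any level $t$.

\section{Proof of the main result}

We write $\Phi$ and $\phi$ for the standard normal distribution function and
density, and $\overline\Phi=1-\Phi$. Inequalities between symmetric matrices are
meant in the sense of quadratic forms.

A profile is upper semicontinuous. Hence $\widehat D$ is continuous and
nondecreasing, the contact set $\{\widehat D=D\}$ is closed and contains $0$ and
$1$, and $\widehat D$ is affine on each gap of this set. In particular
$\int_0^1g=1-D(0)$. Put
\[
\psi(y)=1+y^2-(1-y)_+^2=
\begin{cases}2y,&0\le y\le1,\\1+y^2,&y\ge1.\end{cases}
\]
Then $\Psi_D(\lambda)=\lambda^2D(0)+\int_0^1\psi(\lambda\sqrt g)\,ds$. This
function is convex, vanishes at $0$, and is at least $\lambda^2$. Half of its
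derivative is
\begin{equation}\label{eq:U}
U(\lambda)=\lambda D(0)+\int_0^1\max\{\lambda g,\sqrt g\}\,ds,
\end{equation}
which is continuous and maps $[0,\infty)$ onto $[\gamma_D,\infty)$. It follows
that $J_D$ is finite, continuous and nondecreasing, that it vanishes exactly on
$(-\infty,\gamma_D]$, and that
\begin{equation}\label{eq:JU}
J_D(U(\lambda))=2\lambda U(\lambda)-\Psi_D(\lambda)
=\lambda^2D(0)+\int_0^1(\lambda^2g-1)_+\,ds .
\end{equation}

We shall use the following Gaussian form of the Brascamp--Lieb inequality, due in
this formulation to Chen, Dafnis and Paouris \cite[Theorem~1]{cdp}. If
$(Y_1,\dots,Y_n)$ is a centered Gaussian vector whose coordinates have variance
$w>0$ and whose covariance matrix is at most $\Lambda w\,\Id$, then all
nonnegative Borel functions $f_k$ satisfy
\begin{equation}\label{eq:BL}
\EE\prod_{k=1}^nf_k(Y_k)\le\prod_{k=1}^n
\bigl(\EE f_k(Y_k)^\Lambda\bigr)^{1/\Lambda}.
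\end{equation}
Iterating \eqref{eq:BL} produces a branching recursion.

\begin{lemma}\label{lem:levels}
Let $\kappa\ge1$ and $1=K_1\le\dots\le K_{L+1}=n$ be real numbers. Let
$Y=Y^{(1)}+\dots+Y^{(L)}$ be a sum of independent centered Gaussian vectors in
$\mathbb R^n$. Suppose that each coordinate of $Y^{(p)}$ has variance $w_p$, and
that the covariance matrix of $Y^{(p)}$ is at most $(\kappa nw_p/K_p)\,\Id$.
Define $H_{L+1}=\mathbf 1_{[0,\infty)}$ and
\[
H_p(t)=\EE\Bigl[H_{p+1}(t-\sqrt{w_p}\,\zeta)^{K_{p+1}/K_p}\Bigr].
\]
Then $\PP(\max_kY_k\le t)\le H_1(t)^{1/\kappa}$. Consequently,
$\PP(\max_kY_k>t)\ge(1-H_1(t))/\kappa$.
\end{lemma}

\begin{proof}
We show by downward induction on $p$ that
\[
\PP\Bigl(\max_kY_k\le t\Bigm|Y^{(1)},\dots,Y^{(p-1)}\Bigr)
\le\prod_{k=1}^nH_p\Bigl(t-\sum_{q<p}Y_k^{(q)}\Bigr)^{K_p/(\kappa n)} .
\]
For $p=L+1$ both sides are the same indicator. Given the inequality for $p+1$,
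integrate over $Y^{(p)}$ and apply \eqref{eq:BL} with $\Lambda=\kappa n/K_p$.
Raising to the power $\Lambda$ changes the exponent $K_{p+1}/(\kappa n)$ into
$K_{p+1}/K_p$, which gives the inequality for $p$. If $w_p=0$, this step is an
identity. The case $p=1$ is the first assertion. The second follows from
$(1-z)^{1/\kappa}\le1-z/\kappa$ for $z\in[0,1]$.
\end{proof}

The covariance bounds come from the large sieve. We include Gallagher's argument
\cite{gallagher}.

\begin{lemma}\label{lem:sieve}
Let $\nu$ be a measure on $\TT$, not necessarily symmetric, that gives mass at
most $m$ to each arc $[i/n,(i+1)/n)$. Then the matrix
\[
\Sigma(\nu)=\Bigl(\int_\TT\cos(2\pi(k-l)\xi)\,\nu(d\xi)\Bigr)_{1\le k,l\le n}
\]
satisfies $0\le\Sigma(\nu)\le8nm\,\Id$. If $\nu$ is carried by the points $i/n$,
then $\Sigma(\nu)\le nm\,\Id$.
\end{lemma}

\begin{proof}
For a unit vector $c\in\mathbb R^n$, put
$f(\xi)=\sum_kc_ke^{2\pi\mathrm i(k-(n+1)/2)\xi}$. Then
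$c^{\mathsf T}\Sigma(\nu)c=\int|f|^2d\nu$. In $L^2[0,1]$ we have $\|f\|=1$ and
$\|f'\|\le\pi n$. On an arc $\Delta$ of length $1/n$,
\[
\sup_\Delta|f|^2\le n\int_\Delta|f|^2+2\int_\Delta|f|\,|f'| .
\]
Summing over the arcs gives $\int|f|^2d\nu\le(1+2\pi)nm\le8nm$. The last
assertion follows from $\sum_{i=0}^{n-1}|f(i/n)|^2=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Delta_1,\dots,\Delta_n$ be the arcs, ordered so that $\mu(\Delta_i)=m_i$.
Cut $\mu$ into the layers
\begin{equation}\label{eq:layers}
\mu_j=\sum_{i\le j}\frac{m_j-m_{j+1}}{m_i}\,\mu|_{\Delta_i},\qquad1\le j\le n,
\end{equation}
with $\mu_j=0$ if $m_j=0$. The layers sum to $\mu$. The measure $\mu_j$ has total
mass $v_j$ and gives mass at most $v_j/j$ to each arc. Thus $(X_1,\dots,X_n)$ is
distributed as a sum of independent Gaussian vectors with covariances
$\Sigma(\mu_j)\le(8nv_j/j)\,\Id$. Lemma~\ref{lem:levels}, with $L=n$, $K_j=j$ and
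$\kappa=8$, gives the first inequality. If the sequence has period $n$, then
$\mu$ is carried by the points $i/n$ and we may take $\kappa=1$.

For \eqref{eq:hier}, put $v_j=0$ when $j\notin\mathcal C$. The spectral measure
is the mixture, with weights $v_j$, of the uniform measures on the nested
subgroups $\{i/j\colon0\le i<j\}$. Hence $m_i=\sum_{j\ge i}v_j/j$, and the $v_j$
are those appearing in \eqref{eq:brw}. The residue classes modulo the elements of
$\mathcal C$ form a tree, and distinct subtrees carry independent variables.
Conditioning on one generation at a time gives exactly \eqref{eq:brw}.
\end{proof}

Next we pass from the masses of arcs to Hausdorff dimension.

\begin{lemma}\label{lem:lower}
For every sequence of class $D$ and every $u\in\mathbb R$,
\[
\liminf_{n\to\infty}\frac1{\log n}\log\PP(X_{(n)}>ua_n)\ge-J_D(u).
\]
\end{lemma}

\begin{proof}
In the first three steps we assume that $\mu'=0$.

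\emph{Step 1: the heaviest arcs.} For a given $n$, put $V_0=0$ and
\[
V_j=v_1+\dots+v_j=m_1+\dots+m_j-jm_{j+1}.
\]
We claim that
\begin{equation}\label{eq:V}
\limsup_{n\to\infty}V_{\lfloor n^s\rfloor}\le D(s),\qquad0\le s\le1 .
\end{equation}
Let $E_n$ be the union of the $\lfloor n^s\rfloor$ heaviest arcs, so that
$V_{\lfloor n^s\rfloor}\le\mu(E_n)$. Choose $n_l\ge2^l$ along which $\mu(E_n)$
tends to its upper limit, and let $E=\limsup_lE_{n_l}$. Since
$\sum_ln_l^{s-s'}<\infty$ for every $s'>s$, we have $\dimH E\le s$. Therefore
$\lim_l\mu(E_{n_l})\le\mu(E)\le D(s)$, which proves \eqref{eq:V}.

\emph{Step 2: regrouping the layers.} Fix an integer $L\ge2$, and put
$K=n^{1/L}$ and $K_p=K^{p-1}$. Define
\[
c_0=0,\qquad
c_p=\max\bigl\{\widehat D(p/L),\,V_{\lfloor K^p\rfloor}\bigr\},\qquad
w_p=c_p-c_{p-1}\qquad(1\le p\le L).
\]
Then $c_L=1$. By \eqref{eq:V}, as $n\to\infty$ the numbers $w_p$ converge to
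\[
\bar w_1=\widehat D(1/L),\qquad
\bar w_p=\widehat D(p/L)-\widehat D((p-1)/L)\quad(p\ge2).
\]
With the layers \eqref{eq:layers}, set
\[
\nu_p=\sum_{j\colon v_j>0}
\frac{\bigl|(V_{j-1},V_j]\cap(c_{p-1},c_p]\bigr|}{v_j}\,\mu_j ,
\]
where $|\cdot|$ denotes length. These measures sum to $\mu$, and $\nu_p$ has mass
$w_p$. Only layers with $j\ge K_p$ contribute to $\nu_p$, so $\nu_p$ gives mass at
most $w_p/K_p$ to each arc. By Lemma~\ref{lem:sieve}, we may apply
Lemma~\ref{lem:levels} with $\kappa=8$. All ratios $K_{p+1}/K_p$ equal $K$.

\emph{Step 3: the tail of the recursion.} Fix $\lambda\ge0$ and put
\[
y_p=\max\{\lambda\sqrt{w_p},L^{-1/2}\},\qquad
\tau_p=y_p\sqrt{w_p}\,a_n,\qquad q_p=\overline\Phi(y_pa_n).
\]
Then $q_p\le1/K$ and $q_p=n^{-y_p^2+o(1)}$. We claim that
\begin{equation}\label{eq:tailH}
1-H_p(t)\ge z_p:=q_p\prod_{i=p+1}^L\frac{Kq_i}2
\qquad\text{whenever }t<\tau_p+\dots+\tau_L .
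\end{equation}
For $p=L$ this follows by restricting to the event $\{\zeta\ge y_La_n\}$. Assume
it for $p+1$. On $\{\zeta\ge y_pa_n\}$ we have
$t-\sqrt{w_p}\,\zeta<\tau_{p+1}+\dots+\tau_L$. Since $Kz_{p+1}\le1$, we obtain
\[
1-H_p(t)\ge q_p\bigl(1-(1-z_{p+1})^K\bigr)\ge q_pKz_{p+1}/2=z_p ,
\]
and \eqref{eq:tailH} follows.

Now $\sum_py_p^2-1=\sum_p(\lambda^2w_p-1/L)_+$. Thus Lemma~\ref{lem:levels} and
\eqref{eq:tailH} give
\begin{equation}\label{eq:finiteL}
\liminf_{n\to\infty}\frac{\log\PP(X_{(n)}>ua_n)}{\log n}
\ge-\frac1L-\sum_{p=1}^L\Bigl(\lambda^2\bar w_p-\frac1L\Bigr)_+
\end{equation}
for every $u<\sum_p\max\{\lambda\bar w_p,\sqrt{\bar w_p/L}\}$.

Let $L\to\infty$. Then $\bar w_1\to D(0)$. For $p\ge2$, the number $L\bar w_p$ is
the average of $g$ on $[(p-1)/L,p/L]$, and the step functions formed by these
averages converge to $g$ in $L^1$. By \eqref{eq:U}, the threshold for $u$ tends
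to $U(\lambda)$. By \eqref{eq:JU}, the right side of \eqref{eq:finiteL} tends to
$-J_D(U(\lambda))$. So the lower limit is at least $-J_D(U(\lambda))$ whenever
$u<U(\lambda)$. If $u<\gamma_D$, take $\lambda=0$. Otherwise let $U(\lambda)$
decrease to $u$. This proves the lemma when $\mu'=0$.

\emph{Step 4: the part with decaying correlations.} Suppose that
$w=\mu'(\TT)>0$, and fix $\varepsilon\in(0,1)$. Choose an integer $h\ge1$ such
that the Fourier coefficients of $\mu'$ at all nonzero multiples of $h$ are at
most $\varepsilon w$. Let $(\widetilde X_k)$ be the stationary standard Gaussian
sequence with spectral measure
\[
\widetilde\mu=\varepsilon w\,\delta_0+(1-\varepsilon)w\,\mathrm{Leb}+h_*\mu'',
\]
where $h_*\mu''$ is the image of $\mu''$ under $\xi\mapsto h\xi$. Its correlations
are at least those of $(X_{hk})_k$. Slepian's inequality \cite{slepian} therefore
gives
\[
\PP(X_{(n)}>t)\ge\PP\bigl(\widetilde X_{(\lfloor n/h\rfloor)}>t\bigr).
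\]
Taking preimages under $\xi\mapsto h\xi$ preserves dimension, and sets of
dimension less than one are Lebesgue null. Hence $\widetilde\mu$ satisfies
\eqref{eq:class} with the concave profile
$D_\varepsilon=\min\{1,\widehat D+\varepsilon\}$. We have
$\int_0^1|D_\varepsilon'-g|\le\varepsilon$, so
\[
|\Psi_{D_\varepsilon}(\lambda)-\Psi_D(\lambda)|
\le2\lambda\int_0^1\bigl|\sqrt{D_\varepsilon'}-\sqrt g\bigr|
\le2\lambda\sqrt\varepsilon .
\]
Consequently $J_{D_\varepsilon}(u)\le J_D(u+\sqrt\varepsilon)$. Apply the case
already proved to $\widetilde X$, use $\log\lfloor n/h\rfloor\sim\log n$ and the
continuity of the rate functions, and let $\varepsilon\downarrow0$.
\end{proof}

We turn to the extremal sequence. It has to imitate the tree in \eqref{eq:hier}
at all scales at once, without being periodic. Divide the positive integers into
consecutive blocks of lengths $1,2,3,\dots$, so that block $j$ ends at
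$\ell_j=j(j+1)/2$. For $i$ in block $j$, let $\theta_i=(i-\ell_{j-1})/j$ be its
relative position in the block. Uniformly in $s\in[0,1]$,
\begin{equation}\label{eq:count}
\#\{i\le N\colon\theta_i\le s\}=sN+O(\sqrt N).
\end{equation}
Let $S$ have distribution function $D$, and let $\omega_1,\omega_2,\dots$ be
uniform on $\{0,1\}$, all these variables being independent. Put
\begin{equation}\label{eq:example}
\Xi=\sum_{i\ge1}\omega_i\,\mathbf 1_{\{\theta_i\le S\}}\,2^{-i},
\qquad r(k)=\EE\cos(2\pi k\Xi).
\end{equation}
The corresponding spectral measure $\mu$ is the average of the laws of $\Xi$ and
$-\Xi$ modulo one.

\begin{lemma}\label{lem:example}
The stationary Gaussian sequence with correlations \eqref{eq:example} satisfies
$\sup\{\mu(E)\colon\dimH E\le s\}=D(s)$ for all $s\in[0,1]$. Moreover, for every
$u\in\mathbb R$,
\[
\limsup_{n\to\infty}\frac1{\log n}\log\PP(X_{(n)}>ua_n)\le-J_D(u).
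\]
\end{lemma}

\begin{proof}
\emph{Step 1: the profile.} Let $C_s$ be the compact set of sums
$\sum_i\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$ and $\epsilon_i=0$ whenever
$\theta_i>s$. By \eqref{eq:count}, it is covered by $2^{sN+O(\sqrt N)}$ intervals
of length $2^{-N}$. Thus $C_s\cup(-C_s)$ has dimension at most $s$, and its
$\mu$-measure is at least $\PP(S\le s)=D(s)$.

Conversely, given $S=s$, each arc of length $2^{-N}$ contains $\Xi$ with
probability at most $2^{-sN+O(\sqrt N)}$. The conditional law of $\Xi$ therefore
vanishes on sets of dimension less than $s$. Hence
$\mu(E)\le\PP(S\le\dimH E)=D(\dimH E)$.

\emph{Step 2: decomposition.} Choose points $0=s_0<s_1<\dots<s_L=1$ of the
contact set $\{\widehat D=D\}$. Let $Q$ be the piecewise linear interpolation of
$D$ at these points, and let $g_1\ge\dots\ge g_L\ge0$ be its slopes. In law,
\[
X=X^{(0)}+X^{(1)}+\dots+X^{(L)},
\]
with independent stationary Gaussian summands. Here $X^{(0)}$ is constant in $k$
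and has variance $D(0)$, since $\Xi=0$ when $S=0$. For $p\ge1$, the sequence
$X^{(p)}$ has covariance
\[
\EE\bigl[\cos(2\pi k\Xi)\,\mathbf 1_{\{s_{p-1}<S\le s_p\}}\bigr]
\]
and variance $w_p=g_p(s_p-s_{p-1})$. Let $L'$ be the number of positive slopes.
The summands with $p>L'$ vanish.

\emph{Step 3: approximation by a tree.} Let $\|\cdot\|$ denote distance to the
nearest integer. If $i$ is in block $j$ and $\theta_i>S$, then the terms of
\eqref{eq:example} with indices $i,\dots,\ell_j$ vanish. Hence
\begin{equation}\label{eq:digit}
\|2^{i-1}\Xi\|\le2^{\,i-1-\ell_j}.
\end{equation}
Fix $\eta\in(0,1)$, choose $j_0$ with $\sum_{j>j_0}2^{-\eta j}\le\eta$, and put
\[
B_p=\{i>\ell_{j_0}\colon s_p<\theta_i\le1-\eta\},\qquad1\le p\le L .
\]
These sets decrease with $p$. On $\{S\le s_p\}$, summing \eqref{eq:digit} over
each block gives
\begin{equation}\label{eq:small}
\sum_{i\in B_p}\|2^{i-1}\Xi\|\le\sum_{j>j_0}2^{-\eta j}\le\eta .
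\end{equation}

Let $N=\lceil\log_2n\rceil$. Write $0\le k<2^N$ in binary form as
$k=\sum_{i\le N}\epsilon_i2^{i-1}$, and let $k^{[p]}$ be obtained by setting
$\epsilon_i=0$ for $i\in B_p$. By \eqref{eq:small} and
$2-2\cos(2\pi x)\le4\pi^2\|x\|^2$,
\[
\Var\bigl(X^{(p)}_k-X^{(p)}_{k^{[p]}}\bigr)\le4\pi^2\eta^2w_p .
\]
Put $Y_k=X^{(0)}+\sum_{p=1}^{L'}X^{(p)}_{k^{[p]}}$. Then
$\Var(X_k-Y_k)\le4\pi^2\eta^2$. By stationarity and the union bound,
\begin{equation}\label{eq:error}
\PP(X_{(n)}>ua_n)\le
\PP\Bigl(\max_{0\le k<2^N}Y_k>(u-\sqrt\eta)\,a_n\Bigr)+n^{1-1/(4\pi^2\eta)} .
\end{equation}

For $1\le p\le L'$, regard the values of $k^{[p]}$ as generation $p$ of a rooted
tree, with $k^{[p-1]}$ the parent of $k^{[p]}$ when $p\ge2$. By \eqref{eq:count},
the number $d_p$ of children of a vertex in generation $p-1$ satisfies
\begin{equation}\label{eq:degree}
d_1\le n^{s_1+\eta+o(1)},\qquad d_p\le n^{s_p-s_{p-1}+o(1)}\quad(p\ge2).
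\end{equation}

\emph{Step 4: exponential moments.} Fix $\lambda>0$. For $p\le L'$, put
$\beta_p=\max\{\lambda,g_p^{-1/2}\}$. These numbers are nondecreasing in $p$.
Define $R(z)=0$ for vertices $z$ in generation $L'$. For $z$ in generation $p-1$,
define
\[
R(z)=\max_{z'\text{ child of }z}\bigl(X^{(p)}_{z'}+R(z')\bigr).
\]
Thus $\max_kY_k=X^{(0)}+R(\mathrm{root})$. Let $\Gamma_{L'+1}=0$, and let
$\Gamma_p$ be the maximum of
$(\beta_pa_n)^{-1}\log\EE e^{\beta_pa_nR(z)}$ over generation $p-1$.

Bound the maximum over children by a sum. The variable $X^{(p)}_{z'}$ is
independent of $R(z')$; no independence within a generation is needed. Jensen's
inequality and the monotonicity of $\beta_p$ then give
\[
\Gamma_p\le\frac{\log d_p}{\beta_pa_n}+\frac{\beta_pa_nw_p}2+\Gamma_{p+1}.
\]
Observe that $\lambda(1/\beta_p+\beta_pg_p)=\psi(\lambda\sqrt{g_p})$ and that
$\psi(0)=0$. Using $\lambda\le\beta_1$ and \eqref{eq:degree}, we obtain
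\begin{align*}
\frac{\log\EE e^{\lambda a_n\max_kY_k}}{\log n}
&\le\lambda^2D(0)+\sum_{p=1}^L(s_p-s_{p-1})\,\psi(\lambda\sqrt{g_p})+\eta+o(1)\\
&=\Psi_Q(\lambda)+\eta+o(1).
\end{align*}
This also holds when $L'=0$. Apply Markov's inequality in \eqref{eq:error}, and
let $n\to\infty$ and then $\eta\downarrow0$. The upper limit in the lemma is
therefore at most $\Psi_Q(\lambda)-2\lambda u$.

Finally, take increasing partitions whose union is dense in the contact set.
Since $\widehat D$ is continuous and affine on the gaps, the concave functions
$Q$ converge pointwise to $\widehat D$. Their derivatives converge almost
everywhere to $g$, so $\Psi_Q(\lambda)\to\Psi_D(\lambda)$ by bounded convergence.
Optimizing over $\lambda$ gives the result.
\end{proof}

It remains to pass from tails to Borel sets and to almost sure limits.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be the distribution function of $X_{(n)}$. It is absolutely continuous,
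since $\PP(X_{(n)}\in B)\le n\PP(X_1\in B)$ for every Borel set $B$. Also,
$X_{(n)}$ is a $1$-Lipschitz function of a standard Gaussian vector. The Gaussian
isoperimetric inequality \cite{borell,sudakov} thus gives
\begin{equation}\label{eq:iso}
\Phi^{-1}(F(t+h))\ge\Phi^{-1}(F(t))+h,\qquad h\ge0 .
\end{equation}
Since $\phi\ge\overline\Phi/2$ on $[0,\infty)$, it follows that
\begin{equation}\label{eq:density}
F'(t)\ge\phi\bigl(\Phi^{-1}(F(t))\bigr)\ge\tfrac12\bigl(1-F(t)\bigr)
\qquad\text{for almost every $t$ with }F(t)\ge\tfrac12 .
\end{equation}

\emph{Borel sets.} If $A$ is Lebesgue null, then $\PP(Z_n\in A)=0$ and all the
essential infima are infinite. Otherwise let $x_A$ be the essential infimum of
the set $A$. By continuity and monotonicity, $\essinf_AI_D=I_D(x_A)$ and
$\essinf_AI=I(x_A)$. Put $t_n(x)=b_n+a_nx/2$, so that $t_n(x)/a_n\to1+x/2$.

Given $\varepsilon>0$, choose $\delta>0$ such that
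$A'=A\cap[\delta,x_A+\varepsilon]$ has positive measure $|A'|$. The union bound
shows that $F(t_n(\delta))\ge1/2$ for large $n$. Hence \eqref{eq:density} and
absolute continuity give
\[
\frac{a_n|A'|}4\,\PP\bigl(X_{(n)}>t_n(x_A+\varepsilon)\bigr)
\le\PP(Z_n\in A)\le\PP\bigl(X_{(n)}>t_n(x_A)\bigr).
\]
On the left, use Lemma~\ref{lem:lower} and let $\varepsilon\downarrow0$. This
gives the lower bound in (i). The right side is at most
$n\overline\Phi(t_n(x_A))=n^{-I(x_A)+o(1)}$, which gives the upper bound in (i).
The sequence \eqref{eq:example} is of class $D$, and for it
Lemma~\ref{lem:example} improves the last bound to $n^{-I_D(x_A)+o(1)}$. This
proves the Borel set estimate in (ii).

\emph{Almost sure limits.} Lemma~\ref{lem:lower} gives
$1-F(\gamma_Da_n)\ge n^{-o(1)}$, so $\Phi^{-1}(F(\gamma_Da_n))\le o(a_n)$. By
\eqref{eq:iso}, for each $\varepsilon>0$,
\[
\PP\bigl(X_{(n)}\le(\gamma_D-\varepsilon)a_n\bigr)\le n^{-\varepsilon^2+o(1)}.
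\]
The probability of $X_{(n)}>(1+\varepsilon)a_n$ also decays like a power of $n$,
by the union bound. For the sequence \eqref{eq:example}, so does the probability
of $X_{(n)}>(\gamma_D+\varepsilon)a_n$, because $J_D(\gamma_D+\varepsilon)>0$.
These bounds are summable along $n=2^l$. The Borel--Cantelli lemma, the
monotonicity of $X_{(n)}$ and $a_{2n}/a_n\to1$ complete the proofs of (i)
and (ii).

\emph{The threshold.} If $D(s)\le s$ for all $s$, then $\widehat D(s)=s$ and
$\Psi_D=\psi$. So $J_D(u)=u^2-1$ for $u\ge1$, that is, $I_D=I$ on $[0,\infty)$.
Now (i) gives \eqref{eq:iid}. If $D(s)>s$ for some $s$, then $g$ is not almost
everywhere equal to $1$. Since $\int_0^1g\le1$, the Cauchy--Schwarz inequality
gives $\gamma_D<1$. Hence $I_D(0)>0=I(0)$, and the sequence in (ii) violates
\eqref{eq:iid} for $A=[0,\infty)$. This proves (iii).
\end{proof}

\begin{remark}\label{rem:last}\rm
For $D(s)=s$, the measure in \eqref{eq:example} satisfies \eqref{eq:criterion}.
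It is purely singular, being carried by the sets $\pm C_{1-1/l}$, $l\ge1$. Taking
$i=\ell_j-\lceil\sqrt j\,\rceil$ in \eqref{eq:digit} shows that
$r(2^{i-1})\to1$ as $j\to\infty$. So \eqref{eq:iid} holds for a sequence to which
none of the decay hypotheses in \cite{berman,pickands,mittal,li} applies.

The closest earlier inequalities correspond to a single level of
Lemma~\ref{lem:levels}. Klein, Landau and Shucker \cite{kls} proved a decoupling
inequality of the form \eqref{eq:BL} for stationary sequences with summable
correlations. The general form is in \cite{cdp}, and the resulting comparison
with independent maxima for isotropic families of unit vectors is stated, for
instance, in \cite[Proposition~2.1]{paatur}. Combined with
Lemma~\ref{lem:sieve}, a single application uses only the heaviest arc. It gives
the constant $\sqrt\alpha$ when $\mu(\Delta)\le C|\Delta|^\alpha$ for all arcs
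$\Delta$, but it does not give the threshold \eqref{eq:criterion}.

The constant $\gamma_D$ is the ground state energy of Derrida's generalized random
energy model \cite{derrida}, in the continuous form solved by Bovier and Kurkova
\cite{bovier}. The exponential moment recursion in Lemma~\ref{lem:example} is
standard in that subject. Lower bounds drawn from the dimension of a spectral
measure have a precedent in quantum dynamics; see Last \cite{last}. What appears
to be new here is the comparison of an arbitrary stationary Gaussian sequence
with a hierarchical model built from its spectral masses, together with the
optimal dimension bound that results.
\end{remark}

\end{document}
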